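# Rotor Walk Recurrence is Undecidable on an Infinite Directed Multigraph of Treewidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A *rotor walk* replaces the random choices of a Markov chain by a cyclic rule at each vertex. Auger, Coucheney and Duhazé analysed rotor walks on finite tree-like multigraphs by means of *return flows*, and asked for an extension to bounded width. We study this question on *pushdown graphs*, which are infinite directed multigraphs of bounded width given by a finite recursive description. Recurrence of the random walk is decidable on these graphs. We prove that recurrence of the rotor walk is not. There is one fixed directed multigraph of treewidth two on which it is undecidable whether an initial rotor configuration, given by a finite automaton, is recurrent. For stopping pushdown graphs of width one, the tree-like case, the problem is coNP-complete. When the graph is part of the input and has width eight, almost sure recurrence under independent uniform initial rotors is also undecidable. Finally, with finite-state initial rotors, ARRIVAL is decidable on pushdown graphs of every width, whereas its one-player version is undecidable at width six.

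## 1 Introduction

In a rotor walk, every vertex of a directed multigraph serves its outgoing arcs in a fixed cyclic order, and a particle always leaves by the arc whose turn has come. The model is the standard deterministic substitute for a Markov chain [14]. The ARRIVAL problem of Dohrau et al. [8] asks which sink the particle reaches, and Fearnley et al. [11] added players to it.

Auger, Coucheney and Duhazé [2] solved ARRIVAL, and versions with one and two players, in polynomial time on finite tree-like multigraphs. Their tool is the *return flow* of a subtree: the number of times the particle can be sent into it, up to and including the first time it fails to come back. They proposed extending this work to graphs of bounded width. For finite graphs without players, that question has been overtaken. After quasi-polynomial algorithms for many particles on trees [12] and for bounded treewidth [13], Fan and Kim [10] gave a polynomial algorithm for all finite graphs.

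Width still matters when the graph is infinite and described recursively. Place a bag of at most $k$ vertices at each node of a tree, let arcs join equal or adjacent bags, and suppose that only finitely many different subtrees occur. These are the configuration graphs of pushdown automata, and they are algorithmically tame. Their monadic second-order theory is decidable [20]. Random walks on them are recursive Markov chains, whose recurrence is decidable in polynomial space, and in polynomial time when each subtree has a single exit [9]. For the rotor walk, recurrence means that the return flow is infinite.

Recurrence of rotor walks on trees has been studied by Landau and Levine [18], by Angel and Holroyd [1], and, with repeated arcs, by Müller and Orenshtein [21]. Closest to our setting, Huss and Sava-Huss [16] give a spectral criterion for independent random rotors on simple trees with finitely many cone types. Webster [24] defined a recursive version of ARRIVAL and placed it in NP $\cap$ coNP. There the rotors are reset at every call, whereas we consider the ordinary rotor walk, in which every vertex keeps its rotor. For the related sandpile model, Cairns [6] proved undecidability on $\mathbb Z^3$, a graph of unbounded width.

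### Contributions and Organization of the Paper

Our main result is that, one step beyond trees, replacing random choices by rotors turns a polynomial-time question into an undecidable one.

Section 2 defines the model. In Section 3 we treat width one, where a finite return flow has polynomially many bits. In Section 4 we show that ARRIVAL is decidable at every width, without claiming a complexity bound. Section 5 contains the main theorem: recurrence is undecidable on one fixed graph of width two, so finite return flows admit no computable bound there. Section 6 proves undecidability for uniformly random initial rotors, and Section 7 for the one-player game.

The results are shown in bold below. Initial rotors are finite-state unless they are random or chosen by the player.

| Question on a pushdown graph | Random walk [9] | Rotor walk |
|---|---|---|
| Sink reached, any width | PSPACE (threshold problem) | **decidable** (Theorem 10) |
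| Recurrence, width 1, stopping | P | **coNP-complete** (Theorem 8) |
| Recurrence, width 2, one exit | P | **undecidable on a fixed graph** (Theorem 14) |
| Recurrence, width 8, one exit | P | **undecidable for uniform rotors** (Theorem 18) |
| One-player game, width 6 | | **undecidable** (Theorem 21) |

All our lower bounds use directed multigraphs. We prove none for the simple rotor walk on an undirected graph.

## 2 Basic Definitions

### 2.1 Rotor Routing Mechanics

**Definition 1 (Rotor Graph).** A *rotor graph* has a countable vertex set $V_0\cup S_0$, where $S_0$ is the set of sinks. Each $v\in V_0$ carries a nonempty finite word of vertices, its *rotor word*. The $n$-th departure from $v$ goes to the $n$-th letter of this word, repeated periodically.

Letters are arcs, and repeated letters are multiple arcs. The word up to rotation is the *rotor order*, and a choice of rotation at every vertex is an *initial configuration*. The graph is *stopping* if every vertex has a directed path to a sink. In an infinite graph this does not force the particle to reach one.

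Let $N_v(n,w)$ be the number of times $w$ is the destination among the first $n$ departures from $v$.

**Definition 2 (Loads and Flows).** A *load* is a finitely supported map $y:V_0\to\mathbb N$, describing $|y|=\sum_v y(v)$ particles. A *routing* of $y$ is a sequence of moves, each of which makes one particle depart from a vertex of $V_0$. It is *complete* if it is finite and leaves all particles on sinks. The load *terminates* if it has a complete routing. A *flow* for $y$ is a finitely supported map $u:V_0\to\mathbb N$ such that
$$u(v)=y(v)+\sum_{w\in V_0}N_w(u(w),v)\qquad\text{for all }v\in V_0 .$$

The next lemma is classical [5, 8]. We include its proof because our graphs are infinite.

**Lemma 3 (Least Action).** *If $u$ is a flow for $y$ and $y'\le y$, then every routing of $y'$ departs at most $u(v)$ times from each $v$. Consequently $y$ terminates if and only if it has a flow, and in that case:*

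1. *every routing of $y$ extends to a complete one, and all complete routings have the same number $\operatorname{len}(y)$ of moves;*
2. *every $y'\le y$ terminates, and $\operatorname{len}(y')\le\operatorname{len}(y)$;*
3. *every flow for $y$ delivers to each sink as many particles as a complete routing does.*

*Proof.* Consider the first move that would be departure number $u(v)+1$ from some vertex $v$. Until then, $v$ has received at most $y(v)+\sum_wN_w(u(w),v)=u(v)$ particles, including its initial ones. So this move is impossible.

Routings of $y'$ therefore have bounded length, and a maximal one is complete. Conversely, the departure counts of a complete routing form a flow. This gives the equivalence and items 1 and 2. A flow delivers at least as many particles to each sink as a complete routing, and both deliver $|y|$ in total. This gives item 3. ∎

### 2.2 Pushdown Rotor Graphs

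**Definition 4 (Scheme).** A *scheme of width $k$* is a finite set of *types*. Each type has a finite list of child types, a *bag* of at most $k$ named vertices, and a rotor word for each of these vertices. A letter is a vertex of the same bag, a vertex of the bag of a specified child, or an *exit* ${\uparrow}q$. The exits of a child must name vertices of its parent's bag.

Unfolding a type $\tau$ gives a rooted tree of *nodes*, each with its own copy of the bag of its type. The letter ${\uparrow}q$ leads to vertex $q$ of the parent node. At the root it leads to a sink named $q$. The result is the *pushdown rotor graph* $G_\tau$.

The subtree at a node of type $\sigma$, with its exits viewed as sinks, is a copy of $G_\sigma$. Width one gives tree-like multigraphs. Words are written out explicitly in the input. The initial configuration of $G_\tau$ depends only on the types of the nodes, and we call such a configuration *finite-state*.

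**Definition 5 (Return Flow).** Fix an *entry* vertex $e$ in the root bag. The *return flow* $r$ is the least $N$ such that the load of $N$ particles on $e$ does not terminate, or $\infty$ if there is none. The walk is *recurrent* if $r=\infty$, and *transient* otherwise.

To recover the usual notions, merge the sinks into one vertex $o$ with a single arc to $e$. By Lemma 3, the walk from $o$ crosses this arc exactly $r$ times. Hence $r$ is the return flow of [2], and $r=\infty$ means that the walk visits $o$ infinitely often.

### 2.3 Hub Schemes

**Definition 6 (Hub Scheme).** In a *hub scheme*, each bag has one *hub*, and its other vertices are *feeders*. The word of a hub contains the exit to the parent's hub, written $\uparrow$, and its other letters are vertices of children. The word of a feeder contains the hub of its own bag, and its other letters are vertices of children. The entry is the root hub.

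Such a graph is stopping, and each subtree has one exit. Fix any initial configuration, finite-state or not. Given a load $y$ on the bag of a node $z$, let each feeder $q$ depart $y(q)$ times, and let the hub depart until it has used $\uparrow$ exactly $|y|$ times. Write $T_{z,i}(y)$ for the load that these departures send to the $i$-th child $zi$. This map is nondecreasing, and $T_{z,i}(0)=0$.

A load on the root bag *propagates* down the tree by the rule $y_{zi}=T_{z,i}(y_z)$. An infinite branch from the root is *alive* if all its loads are nonzero. For trees, this is the return flow recursion of [2] read downwards; see also [21].

**Lemma 7 (Alive Branches).** *In a hub scheme with any initial configuration, a load on the root bag terminates if and only if no branch is alive.*

*Proof.* Suppose that no branch is alive. By König's lemma, only finitely many $y_z$ are nonzero. We check that the departures defining the propagation form a flow. A feeder $q$ of $z$ receives and sends $y_z(q)$ particles. Each child sends back to the hub of $z$ as many particles as it received. So, if this hub sends $D$ particles to children, it receives $|y_z|+D$ in all, which is its number of departures. Lemma 3 applies.

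Conversely, take a complete routing. Let $y_z^*$ count the entries into the bag of $z$ from its parent, with $y_z^*=y_z$ at the root. Each feeder $q$ departs $y^*_z(q)$ times, and the hub uses $\uparrow$ exactly $|y_z^*|$ times. Hence $y^*_{zi}\ge T_{z,i}(y_z^*)$, and by induction $y_z^*\ge y_z$. Only finitely many $y_z^*$ are nonzero. ∎

## 3 The Tree-like Case

At width one, the exponential bound on return flows proved in [2] for finite trees has a counterpart on infinite trees.

**Theorem 8 (Width One).** *Consider a stopping pushdown rotor graph of width one, with $n$ types and words of length at most $\Delta$. If $r$ is finite, then $r\le(2\Delta)^{2n}$. Deciding recurrence of such graphs is coNP-complete, even when every type has exactly one child.*

*Proof.* After deleting loops and merging the sinks, we have a hub scheme without feeders. Suppose a word has $a$ letters $\uparrow$ and $b\ge1$ letters for a given child. The corresponding map $T$ satisfies
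$$T(s+a)=T(s)+b\quad(s\ge1),\qquad T(s)\ge\Big\lfloor\frac{s-1}{a}\Big\rfloor\ge\frac{s}{2\Delta}\quad(s\ge2\Delta).\tag{1}$$

*Upper bound.* A *certificate* consists of:

- a path of $j$ steps from the root type, followed by a cycle of $\ell$ steps, with $j+\ell\le n$ and $b\ge1$ at every step;
- an integer $s$ with $1\le s\le(2\Delta)^{2\ell}$ and $F(s)\ge s$, where $F$ is the composition of the maps $T$ around the cycle.

By (1), a certificate can be checked in polynomial time, and it gives an alive branch for the load $(2\Delta)^js\le(2\Delta)^{2n}$. We must show that one exists whenever $r<\infty$.

Write $r_\tau$ for the return flow of $G_\tau$. If it is finite, Lemma 7 gives a child, of type $\sigma$ say, with $T(r_\tau)\ge r_\sigma$. Follow such children from the root until a type repeats. This yields a path and a cycle with $F(s)\ge s$ for some $s\ge1$. Take the least such $s$.

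Let $A$ and $B$ be the products of the numbers $a$ and $b$ around the cycle, and put $s_0=(2\Delta)^\ell$. For $t\ge s_0$, all intermediate values in $F(t)$ are positive, so $F(t+A)=F(t)+B$. If $B>A$, then $F(s_0(1+A))\ge s_0B\ge s_0(1+A)$. If $B\le A$ and $s\ge s_0+A$, then $F(s-A)\ge s-A$, contradicting minimality. In both cases $s\le s_0(1+A)\le(2\Delta)^{2\ell}$.

*Lower bound.* Let $E\subseteq\mathbb N$ have period $p$ and contain $0$ or $1$. For $s\ge1$, put $T_E(s)=\max\{t\in E:t\le s\}$. This map is realised by the word with $p$ letters $\uparrow$ and $p$ letters for the child, of which exactly $T_E(s)$ precede the $s$-th $\uparrow$, for $1\le s\le p$.

We reduce from 3-SAT, using residues as in [22]. Give each variable its own small odd prime, and let an integer set the variable to true when this prime divides it. For each clause, take the set of integers that are odd or satisfy the clause. Take also the set of even integers. All these sets have polynomial period, and they have a common positive element exactly when the formula is satisfiable.

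Arrange the corresponding types in a cycle. We have $T_E(s)\le s$, with equality exactly when $s\in E$. So the unique branch is alive for some load if and only if a common positive element exists. ∎

## 4 ARRIVAL for Pushdown Rotor Graphs

We now allow arbitrary schemes. Consider a routing of a load $y$ on the root bag. Let $y_z(t)$ be the vector counting entries into the bag of $z$ from its parent during the first $t$ moves. At the root, set $y_z(t)=y$. The following test is in the spirit of Karp and Miller [17].

**Lemma 9 (Self-covering).** *Suppose that $z'$ is a proper descendant of $z$, that both have type $\sigma$, and that $0\ne y_z(t)\le y_{z'}(t)$ for some $t$. Then $y$ does not terminate.*

*Proof.* In any finite routing, the moves made from the subtree of a node form a routing of the load that has entered this node. Indeed, supplying the particles in advance keeps every move legal. If the original routing is complete, so is this one.

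Suppose that $y$ terminates, and put $x=y_z(t)$. Completing the routing shows that some load at least $x$ terminates in $G_\sigma$. Hence $x$ does too.

Now regard the moves made from the subtree of $z$ up to time $t$ as a routing of $x$ in $G_\sigma$, and complete it. The node corresponding to $z'$ receives a load $x'\ge y_{z'}(t)\ge x$, and the moves in its subtree form a complete routing of $x'$. At least one further move is made from the root bag, since $x\neq0$. Thus $\operatorname{len}(x)>\operatorname{len}(x')\ge\operatorname{len}(x)$, a contradiction. ∎

**Theorem 10 (Decidability of ARRIVAL).** *Given a scheme of any width and a load on its root bag, one can decide whether the load terminates and, if it does, compute the number of particles reaching each sink.*

*Proof.* Simulate a routing, and stop as soon as one of the following holds:

1. the routing is complete;
2. some particle is on a vertex with no directed path to a sink;
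3. the hypothesis of Lemma 9 is met.

In the first case we read off the answer. In the other two, the load does not terminate.

Condition 2 is decidable. The triples $(\sigma,q,q')$ such that the root vertex $q$ has a path to the sink $q'$ in $G_\sigma$ form a finite set. It is computed by saturation, using the arcs out of a bag and the triples already found for its children. A path from any vertex to a sink is a concatenation of such paths, one for its node and one for each ancestor.

Suppose that the simulation never stops. No vertex has infinitely many departures. Otherwise every vertex on a path from it to a sink would receive infinitely many particles, whereas a sink receives at most $|y|$. So infinitely many nodes are entered, and König's lemma gives an infinite branch of entered nodes.

Along this branch, each $y_z(t)$ is eventually constant and nonzero. Some type occurs infinitely often on it. By Dickson's lemma, every infinite sequence in $\mathbb N^k$ has a term that is at most some later term. Hence condition 3 holds at some finite time, a contradiction. ∎

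By trying $N=1,2,\dots$ particles on the entry, we see that transience is recursively enumerable.

## 5 Return Flows at Width Two

Loads propagate monotonically, so a rotor cannot reject a load for having the wrong residue while accepting a smaller one. We get around this with a potential that never increases down the tree, and that is *exactly* conserved only when a divisibility test succeeds. On an alive branch the potential is eventually constant, so eventually all tests succeed.

### 5.1 Counter Machines

Each state of a two-counter machine $M$ carries one of five instructions: increment $c_1$, increment $c_2$, test $c_1$, test $c_2$, or halt. A test decrements its counter if possible, and the next state depends on whether it was possible. We assume that $M$ begins by emptying both counters, so that halting does not depend on their initial values. The halting problem for these machines is $\Sigma^0_1$-complete [19].

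We store the counters in exponents of primes, following Minsky [19] and Conway [7]. Put $d=15\cdot2^{11}$. A *code* is an integer $dm$ with $m\ge1$ and $7\nmid m$. Its counters are the exponents of $3$ and $5$ in $m$. There are seven *operations*:

| $i$ | instruction $\kappa(i)$ | guard $\Gamma_i$: the codes $dm$ with | $\mu_i$ |
|---|---|---|---|
| 1 | 1 (increment $c_1$) | no condition | $3$ |
| 2 | 2 (increment $c_2$) | no condition | $5$ |
| 3 | 3 (test $c_1$) | $3\mid m$ | $1/3$ |
| 4 | 3 (test $c_1$) | $3\nmid m$ | $1$ |
| 5 | 4 (test $c_2$) | $5\mid m$ | $1/5$ |
| 6 | 4 (test $c_2$) | $5\nmid m$ | $1$ |
| 7 | 5 (halt) | no condition | $0$ |

Let $a_i=15\mu_i$. These are integers, at most $75$, with sum $158$. Operation $i$ sends $n\in\Gamma_i$ to the smaller integer
$$\mu_i n/256=8a_i\,n/d .$$
Every guard has period $p=105d$ and omits $0$. The guards of one instruction are disjoint.

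The *run from $n$* starts in the initial state with value $n$. In a non-halting state, it applies the operation of the current instruction whose guard contains the value, and moves to the corresponding next state. It is blocked if the value is not a code. We call $n$ *accepted* if its run reaches a halting state with a code as its value.

**Lemma 11 (Accepted Integers).** *$M$ halts if and only if some integer is accepted.*

*Proof.* As long as the values are codes, the run updates the counters as $M$ does. Conversely, if $M$ halts in $t$ steps from empty counters, then $d\cdot256^t$ is accepted. ∎

### 5.2 The Graph $U$

The graph $U$ and its rotor orders do not depend on $M$. Every node has eight children, numbered $0,\dots,7$, and a bag with a hub and one feeder. Write $O$ for the hub of the current bag, and $H_i$ and $X_i$ for the hub and the feeder of child $i$. The hub word is
$$({\uparrow}H_1\cdots H_7)^8\;X_0^8\;({\uparrow}H_1\cdots H_7).$$

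To build the feeder word, start from $(H_1\cdots H_7\,O)^{p/8}$, with positions numbered from $1$. Cut it into *blocks* of $d$ letters, and each block into $3840$ *groups* of eight letters. Then make three changes.

1. In each block and for each $i$, replace $9a_i$ of the letters $H_i$ in groups $7$ to $1000$ by $O$.
2. In each block and for each $i$, replace $8a_i$ of the letters $O$ in groups $1001$ to $3840$ by $X_i$.
3. For each $i$ and each $n\in\Gamma_i$ with $n<p$, swap the $O$ at position $n+8\kappa(i)$ with the $H_i$ at position $n+8\kappa(i)+i$.

There is room for the first two changes, since $9a_i\le675$ and $\sum_i8a_i=1264$. The swaps take place in the first six groups of a block. They involve distinct positions, because the guards of one instruction are disjoint.

The underlying undirected graph has treewidth two. Indeed, add the vertices from the root downwards, each hub before the feeder of its bag. Every new vertex is then joined to one earlier vertex or to two adjacent ones, and triangles do occur.

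For $1\le i\le7$, let $X_i(t)$ and $H_i(t)$ count these letters among the first $t$ letters of the periodic feeder word. Define the *excess*
$$E_i(t)=9X_i(t)+8H_i(t)-t .$$

**Lemma 12 (Excess).** *For $1\le i\le7$ and $1\le\kappa\le5$:*

1. *$E_i(t)\le8$ for all $t\ge0$, with equality if and only if $t-8\kappa(i)\in\Gamma_i$;*
2. *$E_i(8\kappa)=0$ and $E_i(7)=1$;*
3. *$X_i(8\kappa+n)-X_i(8\kappa)=8a_in/d$ for every nonnegative multiple $n$ of $d$.*

*Proof.* In the initial word we have $E_i\le7$, and $E_i(8j+t)=-t$ for $0\le t<i$.

In each block, the first change lowers $E_i$ by $72a_i$ in total, and the second change later restores this amount. Together they never increase $E_i$. They leave it unchanged in the first six groups and at the end of every block.

The swap for $i$ and $n$ adds $8$ to $E_i(n+8\kappa(i)+t)$ for $0\le t<i$, which gives the value $8-t$. It changes no other value of any excess. Since $E_i(p)=0$, the excess has period $p$, and item 1 follows.

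No swap occurs in the first block, because $0$ lies in no guard. This gives item 2. Each block has $8a_i$ letters $X_i$, none in its first six groups. This gives item 3. ∎

### 5.3 The Initial Configuration

Given $M$, label each node of $U$ by a state of $M$, by *restart*, or by *dead*.

- The root is labelled restart.
- Child $0$ of a restart node is labelled by the initial state.
- Suppose a node is labelled by a state with instruction $\kappa$. Each child $i$ with $\kappa(i)=\kappa$ is labelled by the corresponding next state if $i\le6$, and by restart if $i=7$.
- All other nodes are dead.

Every hub starts at the beginning of its word. A feeder starts after the first $j$ letters of its word, where the *offset* $j$ is $8\kappa$ at a state with instruction $\kappa$, and $7$ at restart and dead nodes. This configuration is finite-state, with the labels as types.

If a load has $s$ particles in total, of which $y$ are on the feeder, its *potential* is
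$$\Phi=8s+y .$$
A step from a node to a child is *tight* if the propagated load has the same potential. Primes will denote quantities at the child.

**Lemma 13 (Potential).** *From a node with nonzero load, no step increases the potential. Moreover:*

1. *The step to child $0$ is tight if and only if $y=0$ and $9\mid s$. Then $y'=8s/9$.*
2. *At offset $7$, no step to a child $i\ge1$ is tight.*
3. *At offset $8\kappa(i)$, the step to child $i\ge1$ is tight if and only if $y\in\Gamma_i$. Then $y'=\mu_iy/256$.*

*Proof.* For child $0$ we have $y'=s'=8\lfloor s/9\rfloor$, so $\Phi'=72\lfloor s/9\rfloor\le8s\le\Phi$. This gives item 1.

For $i\ge1$, the hub sends $s-1$ particles to $H_i$. Suppose that the feeder, at offset $j$, sends $x$ particles to $X_i$ and $h$ particles to $H_i$. Then $y'=x$ and $s'=s-1+x+h$, so
$$\Phi'-\Phi=9x+8h-y-8=E_i(j+y)-E_i(j)-8 .$$
All remaining claims follow from Lemma 12. ∎

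We can now prove the main theorem.

**Theorem 14 (Undecidability of Recurrence).** *The graph $U$ is a fixed stopping directed multigraph with fixed rotor orders, width two, treewidth two and one exit. Given a finite-state initial configuration on $U$, it is undecidable whether the rotor walk is recurrent. More precisely, transience is $\Sigma^0_1$-complete.*

*Proof.* Membership in $\Sigma_1^0$ follows from Theorem 10. By Lemmas 7 and 11, it remains to show that some integer is accepted if and only if some load on the root hub has an alive branch.

Let $n$ be accepted. It is a code, so $8\mid n$. Put $9n/8$ particles on the root hub. The step to child $0$ is tight and puts $n$ particles on its feeder. Follow the operations of the run from $n$, and then operation $7$. By Lemma 13, all these steps are tight. We arrive at a restart node with an empty feeder and the original potential, hence with the original load. Repeating this path forever gives an alive branch.

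Conversely, consider an alive branch. Its potentials are nonincreasing positive integers, so all its steps are tight from some point on.

The branch contains no dead node. Indeed, all descendants of a dead node are dead. A tight step from a dead node must go to child $0$, and it leads from $y=0$ to $y'>0$. Two such steps cannot be consecutive.

The branch therefore follows the instructions of $M$ between restart nodes. Each tight operation strictly decreases the feeder load, so restart nodes occur infinitely often. Take two consecutive restart nodes in the tight part of the branch. By Lemma 13, the feeder loads between them form a run from the initial state to a halting state, and the last value lies in $\Gamma_7$. So some integer is accepted. ∎

**Corollary 15 (No Return Flow Bound).** *No computable function of the size of a scheme of width two bounds its return flow whenever that return flow is finite.*

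*Proof.* Given such a bound, one application of Theorem 10 would decide recurrence. ∎

**Remark 16.** Undecidability also holds on a fixed graph with outdegrees at most two, as in [8], at the price of a larger constant width. Replace each vertex of $U$ by a sufficiently large complete binary tree of alternating switches. Successive particles reach its leaves in a fixed cyclic order. Assign the letters of the rotor word to the first leaves in that order, and send the other leaves back to the top.

## 6 Random Initial Configurations

The preceding proof depends on exact rotor positions. We now rotate the word of every vertex by an independent uniform amount, and show that almost sure recurrence is undecidable too.

The starting point is a known fact about probabilistic automata; see [3]. We include the proof, which uses Turakainen's normalisation [23], to fix the dimension. For a word $w=i_1\cdots i_t$, possibly empty, write $P_w=P_{i_1}\cdots P_{i_t}$.

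**Lemma 17 (Stochastic Products).** *Given rational stochastic $7\times7$ matrices $P_1,\dots,P_m$, a rational probability row vector $\pi$ and a rational column vector $\beta$, it is undecidable whether $\pi P_w\beta>0$ for some $w$.*

*Proof.* The modified Post correspondence problem is undecidable [15]. It gives pairs $(u_i,v_i)_{0\le i\le m}$ of words over $\{1,2\}$, and asks whether $u_0u_w=v_0v_w$ for some $w\in\{1,\dots,m\}^*$.

Read the two sides as integers $a$ and $b$ in base three. Appending pair $i$ acts affinely on $(a,b)$, so it multiplies the row $(1,a,b,a^2,ab,b^2)$ by an integer matrix $R_i$. Thus there are vectors $\alpha,\omega$ with $\alpha R_w\omega=1-(a-b)^2$. This is positive exactly for solutions.

Let the rows of a rational $6\times7$ matrix $B$ be a basis of the vectors with sum zero, and put $B^+=B^{\mathsf T}(BB^{\mathsf T})^{-1}$. Let $J$ have all entries $1/7$. For a small rational $\varepsilon>0$, set
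$$P_i=J+\varepsilon B^+R_iB,\qquad\pi=(\tfrac17,\dots,\tfrac17)+\varepsilon\alpha B,\qquad\beta=B^+\omega .$$
Since $BJ=0$, $JB^+=0$ and $BB^+=I$, we get $\pi P_w\beta=\varepsilon^{|w|+1}\alpha R_w\omega$. ∎

We turn a positive value into exponential growth by restarting the automaton, as Blondel and Tsitsiklis [4] do for matrix products. The additional difficulty is that some branch, among exponentially many, might survive on favourable rounding errors alone. Long unbranched paths will prevent this.

**Theorem 18 (Uniform Initial Rotors).** *No algorithm distinguishes the following two cases, given a hub scheme of width eight that satisfies one of them:*

- *the walk is transient for every initial configuration;*
- *the walk is almost surely recurrent for independent uniform initial rotors.*

*Proof.* Take an instance of Lemma 17. Put $\lambda=1/(m+3)$ and $\gamma=1/(m+2)$, so that $(1+\gamma)\lambda=\gamma$ and $m\lambda+2\gamma<1$. Scale $\beta$ so that all $|\beta_q|\le\gamma$. An integer $L\ge1$ will be fixed below.

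*The scheme.* The types are $\mathrm{start}$, $\mathrm{wire}_1,\dots,\mathrm{wire}_L$ and $\mathrm{choice}$. Some steps from parent to child carry a matrix.

- The only child of $\mathrm{start}$ is $\mathrm{wire}_1$.
- The only child of $\mathrm{wire}_j$ is $\mathrm{wire}_{j+1}$, or $\mathrm{choice}$ if $j=L$. This step carries the identity matrix.
- The type $\mathrm{choice}$ has $m$ children $\mathrm{wire}_1$, with matrices $P_1,\dots,P_m$, and one child $\mathrm{start}$.

A start bag has only a hub. Its word consists of $\uparrow$ and the feeders of its child, with $\pi_q/(1+\gamma)$ occurrences of feeder $q$ per occurrence of $\uparrow$.

Every other bag has a hub and seven feeders. The hub word is $\uparrow$ followed by the hub of each child, once. In the word of feeder $q$:

- feeder $q'$ of a child with matrix $P$ has frequency $\lambda P_{qq'}$;
- the hub of a start child has frequency $\gamma+\beta_q$;
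- the hub of the current bag has the remaining frequency, which is positive.

*One step.* Let $s$ be the total load at a node and $y$ the row of feeder loads, with $y=0$ at start nodes. Put $\Phi=s+\gamma|y|$. Below, $O(1)$ is bounded by a constant computable from the instance, independent of $L$, of the load and of the configuration.

In any stretch of a periodic word, the count of a letter differs from its proportional share by at most the period. A wire or choice hub sends $s-\xi$ particles to a given child, with $\xi\in\{0,1\}$. Hence:
$$\begin{aligned}
&\text{out of a start node:}&y'&=\tfrac{\Phi}{1+\gamma}\,\pi+O(1),&\Phi'&=\Phi+O(1);\\
&\text{with matrix }P:&y'&=\lambda yP+O(1),&\Phi'&=\Phi-\xi+(1+\gamma)(|y'|-\lambda|y|);\\
&\text{into a start node:}&y'&=0,&\Phi'&=\Phi+y\beta+O(1).
\end{aligned}$$
In particular, a matrix step changes $\Phi$ by $O(1)$.

Suppose a choice node is reached from the last start node, of potential $\Phi_0$, through the choices $w$. Then
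$$y=\frac{\lambda^{L+|w|(L+1)}}{1+\gamma}\,\Phi_0\,\pi P_w+O(1).\tag{2}$$
The error is bounded independently of $w$, because every matrix step multiplies the $\ell_1$ norm of earlier errors by at most $\lambda$.

*Positive instances.* Suppose $\pi P_w\beta>0$. Follow $w$ from a start node, and then go to the start child. By (2), the new potential is at least $(1+\delta)\Phi_0-K$. Here $\delta>0$ and $K>0$ depend on the instance, $w$ and $L$, but not on the load or the configuration. A load of at least $K/\delta$ therefore keeps the branch that repeats this path alive. By Lemma 7, every configuration is transient.

*Negative instances.* Suppose $\pi P_w\beta\le0$ for all $w$. By (2), $y\beta\le O(1)$ at every choice node. So every step increases $\Phi$ by at most a constant $C\ge1$, and every step out of a wire changes it by at most $C$ in absolute value. The constant $C$ is computed from the error bounds alone.

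The load at a node depends only on the rotors at its proper ancestors. Condition on these rotors, at a wire node with nonzero load. Then $\xi$ is uniform on $\{0,1\}$ and $\mathbb E|y'|=\lambda|y|$, so $\mathbb E(\Phi'-\Phi)=-1/2$. With $\theta=1/(2C^2)$, Hoeffding's lemma gives
$$\mathbb E\,e^{\theta(\Phi'-\Phi)}\le e^{-\theta/2+\theta^2C^2/2}=e^{-\theta/4}.$$

Let $Z=e^{\theta\Phi}$ at nodes with nonzero load, and $Z=0$ elsewhere. Group the $\mathrm{wire}_1$ nodes into generations, starting with generation $0$. Each has $m+1$ successors in the next generation, and each successor is reached by $L$ steps out of wires and at most two other steps. Fix $L$ so that
$$(m+1)\,e^{\theta(2C-L/4)}\le\tfrac12 .$$
For $N$ initial particles, the expected sum of $Z$ over generation $j$ is then at most $2^{-j}e^{\theta(N+C)}$. An alive branch contributes at least $1$ to this sum in every generation, so almost surely there is none. This holds for all $N$ simultaneously, and Lemma 7 gives almost sure recurrence. ∎

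## 7 One-player Rotor Game

Let a player control all copies of some vertices of a scheme. As in [2], a *strategy* chooses the initial rotor at each controlled vertex. It need not be finite-state. The player wins if one particle, started at a given root vertex, reaches a given sink. We also allow the *adaptive* version of [11], in which the player chooses an outgoing arc at every visit.

Fix a machine $M$ as in Section 5.1. We first build a graph whose two exits are used equally often, except at loads that describe an accepted integer.

**Lemma 19 (Tester).** *From $M$ one can construct a stopping pushdown rotor graph of width six, with an entry $e$ and sinks $A,B$, with the following property. For every $c\ge0$, the load of $2c$ particles on $e$ terminates. The sinks receive $(c-1,c+1)$ particles if $c=2n-1$ for an accepted $n$, and $(c,c)$ otherwise.*

*Proof.* There is a type for each state. A non-halting state has one child for each operation of its instruction, whose type is the corresponding next state. A halting state has no child. Each bag contains:

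- two *inputs* $I_A,I_B$;
- two *collectors* $A,B$, with words ${\uparrow}A$ and ${\uparrow}B$;
- two *mixers*, $\mathrm{in}$ with word $I_AI_B$ and $\mathrm{out}$ with word $AB$.

For each type we give every index $n\ge1$ a *destination*, which is a child or "up", and a *mode*, which is direct or mixed. The assignment has period $p$.

At a halting state, all indices go up, and those in $\Gamma_7$ are direct. At another state, split the indices into consecutive blocks of length $d$. In each block, exactly $8a_i$ indices go to the child of operation $i$. The last index of the block is one of them if it lies in $\Gamma_i$, and it is then direct. All other indices are mixed. Indices not sent to a child go up, and we require these to include the first index of each block.

Letters $2n-1$ and $2n$ in the word of $I_A$ are both given by the following table. The word of $I_B$ is obtained by replacing $A$ with $B$.

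| index $n$ | direct | mixed |
|---|---|---|
| goes to a child | $I_A$ of that child | $\mathrm{in}$ of that child |
| goes up | $A$ | $\mathrm{out}$ |

Finally, add a root with two collectors and the vertex $e$. Its only child has the initial state as its type, and the word of $e$ is $I_BI_BI_AI_A$ in that child.

Particles only descend until they reach a collector, and then rise to the sink of the same name. Since index $1$ goes up, a child receives fewer particles from above than its parent, unless both receive none. Hence the load terminates.

Call a node *balanced* if its two inputs receive equally many particles, and *marked at $n$* if they receive $(2n-2,2n)$. The child of the root is balanced if $c$ is even, and marked at $n$ if $c=2n-1$.

The inputs of a balanced node use the same indices. So its children are balanced, and it contributes equally to its two collectors.

At a node marked at $n$, each index below $n$ delivers $(2,2)$ to its destination. Two more particles leave $I_B$ with index $n$. There are three cases.

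- If $n$ is mixed, they deliver $(1,1)$ and the mark disappears.
- If $n$ is direct and goes to the child of operation $i$, then $n\in\Gamma_i$. Among the indices going to that child, $n$ has rank $8a_in/d$. So that child is marked at $\mu_in/256$.
- If $n$ is direct and goes up, then the state is halting and $n$ is a code. The two particles go to collector $B$.

Thus the mark follows the run, and sink $B$ receives two more particles than sink $A$ exactly when the initial mark is accepted. Otherwise the sinks receive equally many. ∎

Next we let the player choose the load of a tester. The type $\mathrm{level}$ has two children, another $\mathrm{level}$ and a tester. Its bag is $\{x,f,A,B,K\}$. With primes for vertices of the next level and $e$ for the entry of the tester, the words are
$$x:\ x'x'x'x'ffff,\qquad f:\ AABK,\qquad A:\ ({\uparrow}A)\,e\,A',\qquad B:\ ({\uparrow}B)\,e\,B',\qquad K:\ {\uparrow}K .$$
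Number the levels from $1$. Let $c^*=2n^*-1$, where $n^*$ is the least accepted integer, and let $c^*=\infty$ if there is none.

**Lemma 20 (Three Particles).** *In $G_{\mathrm{level}}$, put two particles on vertex $A$ and one on vertex $B$ of level $\ell$, where $1\le\ell\le c^*$. This load terminates. The sinks $A,B$ receive $(2,1)$ particles if $\ell<c^*$, and $(1,2)$ if $\ell=c^*$.*

*Proof.* We exhibit a flow. Put $c_t=\max(0,\min(t,2\ell-t))$ for $t\ge0$. The vertices $A$ of the levels form one *track*, and the vertices $B$ another. Give each track a parameter $\varphi\in\{1,2\}$, and let its vertex at level $t$ depart
$$3c_t+\varphi-1\ \text{ times if }t\le\ell,\qquad3c_t+1\ \text{ times if }\ell<t\le2\ell,\qquad0\ \text{ times otherwise.}$$
This vertex sends $c_t$ particles to the tester and $c_t$ to the next level. It sends $c_{t-1}+\varphi$ particles up if $t\le\ell$, and $c_{t-1}$ if $t>\ell$. So its flow equation holds provided that the tester and the load together supply it with $c_t$ particles when $t\ne\ell$, and with $\ell+\varphi$ when $t=\ell$.

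The tester at level $t$ receives $2c_t$ particles. On it we use the flow of a complete routing. For $t\ne\ell$ we have $c_t<\ell\le c^*$, so it returns $(c_t,c_t)$ by Lemma 19. At level $\ell$, the tester and the load supply $(\ell+2,\ell+1)$ if $\ell<c^*$, and $(\ell+1,\ell+2)$ if $\ell=c^*$.

We therefore obtain a flow with parameters $(2,1)$ in the first case and $(1,2)$ in the second. A track delivers $\varphi$ particles to its sink, and Lemma 3 concludes. ∎

**Theorem 21 (Undecidability of the One-player Game).** *On stopping pushdown rotor graphs of width six, it is undecidable whether the player can win. This holds both for strategies that choose initial rotors and for adaptive strategies.*

*Proof.* Above level $1$, add a root bag $\{o,A,B,K\}$ with two sinks, $\mathrm{win}$ and $\mathrm{lose}$. Its words are
$$o:\ x'x'x'x'\,\mathrm{lose},\qquad A:\ o\ \mathrm{lose},\qquad B:\ o,\qquad K:\ \mathrm{win}.$$
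The particle starts at $o$, and the player controls the vertices $x$. We show that the player can reach $\mathrm{win}$ if and only if $M$ halts.

Consider a winning play, possibly adaptive. The particle descends along the vertices $x$ at most four times, since the fifth departure from $o$ loses. To win, it must depart four times from a single vertex $f$. So all four descents end at the same level $\ell$.

The first three descents put the particle on $A$, $A$ and $B$ of that level. The three journeys back to the root bag together form a complete routing of the load in Lemma 20. At most one of them ends at the root vertex $A$, because the second visit to that vertex loses. Hence $\ell\ge c^*$, so $c^*$ is finite and $M$ halts by Lemma 11.

Conversely, suppose that $M$ halts. Start $x$ at its fifth letter on level $c^*$, and at its first letter elsewhere. The first four descents then end at level $c^*$. By Lemmas 3 and 20, the first three journeys back are finite, and at most one ends at the root vertex $A$. Each therefore returns the particle to $o$. The fourth descent leads to $K$, and then to $\mathrm{win}$. ∎

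## Future Work

Theorem 10 relies on Dickson's lemma and gives no elementary bound, so the complexity of ARRIVAL on pushdown graphs remains to be determined. The width in Theorem 14 is optimal by Theorem 8, but we do not know the least possible widths in Theorems 18 and 21.

All three undecidability proofs use branching trees and graphs that are not Eulerian. They leave untreated the periodic ladders, where each type has one child, and the undirected pushdown graphs.
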